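# LOCAL CONSISTENCY OF THE EMPIRICAL DISTRIBUTION FUNCTION FOR SAMPLING WITH INTERVAL INFORMATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X_1,\dots,X_n$ be independent, with distribution function $F$. For each subject $i$, a partition of the line into intervals is fixed in advance, and we learn only which interval contains $X_i$. Single points are allowed as intervals. Let $\bar F$ be any maximum likelihood estimate of $F$. Suppose that on each side of $t$ at least $N$ subjects are inspected at places where $F$ is within $\epsilon/2$ of $F(t)$. It is shown that $|\bar F(t)-F(t)|\le\epsilon$ with high probability, simultaneously for all such $t$, once $N$ exceeds a constant multiple of $\epsilon^{-5}\log^3(2/\epsilon)$. This number does not depend on $n$, on $F$, or on the partitions.

If no subject is inspected more than $k$ times, a constant multiple of $k\epsilon^{-4}$ suffices. For small $\epsilon$ and $k\ge2$, an example shows that a multiple of $\min(k,1/\epsilon)\,\epsilon^{-4}$ is necessary. The worst-case requirement is thus found up to a constant factor for $2\le k\le1/\epsilon$, and up to a logarithmic factor for all larger $k$.

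**1. Introduction.** Ayer, Brunk, Ewing, Reid and Silverman [1] considered experiments in which each sample value is compared with one number. Their consistency theorem has an unusual form. The maximum likelihood estimate is probably within $\epsilon$ of $F(t)$ as soon as a number of trials of order $\epsilon^{-2}$ has been made close to $t$ on each side. It does not matter how many other trials there are, or where they are placed.

Many investigations yield more than one comparison. A patient may be examined on several dates, or watched continuously for a time and then only occasionally. The estimate of [1] was extended to such data by Turnbull [12], and the extension includes the ordinary empirical distribution function and the Kaplan–Meier estimate. One would like to know whether the theorem extends as well. Do enough observations near $t$ guarantee a good estimate at $t$, whatever the rest of the sample is like?

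There are two difficulties. The min–max formula on which the proof in [1] rests is no longer available. Also, a subject inspected both near $t$ and far away ties the estimate at $t$ to places where it may be poor.

Consistency for identically distributed observations has been proved for two inspections [9], [13], for a random finite number of inspections [11], [14], and for double censoring [10]. The closest earlier result is that of Dümbgen, Freitag-Wolf and Jongbloed [4], who allow fixed inspection times. They restrict the numbers of inspections and control an error averaged over the whole sample. For right censoring there is a finite-sample inequality [2]. The local theory for two inspections assumes a smooth design [7]; see [8] for a recent account. To my knowledge, no published result gives a local guarantee of the kind in [1] even for two inspections.

In section 3 such a guarantee is proved for all partitions into intervals. It follows that, for continuous $F$, maximum likelihood is uniformly consistent unless the data cannot distinguish $F$ with certainty from some other distribution. Section 4 gives a better bound when the number of inspections is limited. Section 5 shows that the large powers of $1/\epsilon$ in these bounds are real. With only two inspections per subject, and a third of all subjects inspected at $t$ itself, the error of $\bar F(t)$ can be of order $n^{-1/4}$. The simple ratio at $t$ then has error of order $n^{-1/2}$.

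**2. Maximum likelihood estimators of the distribution function.** Let $P$ be the law of the $X_i$, and $F(t)=P(-\infty,t]$. The partition assigned to subject $i$ is its *schedule*, and the intervals composing it are its *cells*. Write $I_i(x)$ for the cell containing $x$, and $I_i=I_i(X_i)$ for the observed cell. Schedules are non-random. Random schedules independent of $(X_1,\dots,X_n)$ are covered by conditioning.

A *half-line* is a set $(-\infty,t)$, $(-\infty,t]$, $\emptyset$ or $\mathbb R$. Half-lines are ordered by inclusion. A *cut* of a subject is a half-line which is a union of its cells. Each cell $I$ is the difference of two cuts $I^-\subset I^+$. The cuts other than $\emptyset$ and $\mathbb R$ are the subject's *inspections*; an inspection *at* $t$ is the cut $(-\infty,t]$.

A point $t$ is called *$(N,\epsilon)$-covered* if

- at least $N$ subjects have a cut $B\subset(-\infty,t]$ with $P(B)\ge F(t)-\epsilon/2$, and
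- at least $N$ subjects have a cut $B\supset(-\infty,t]$ with $P(B)\le F(t)+\epsilon/2$.

Inclusions need not be strict. The letters $C,c$ denote positive absolute constants, which may change from line to line.

A maximum likelihood estimate is a probability measure $Q$ maximizing $\prod_iQ(I_i)$. Its distribution function is $\bar F$. A maximum exists, because the product is a continuous function of the masses of finitely many sets, and clearly $Q(I_i)>0$. The maximizer need not be unique. In each probability statement below, the conclusion holds on a single event for all maximizers.

The first lemma is well known (cf. [5], [9]).

LEMMA 2.1. *The function $\Lambda(x)=\sum_i1\{x\in I_i\}/Q(I_i)$ satisfies $\Lambda\le n$ everywhere, and $\Lambda=n$ almost everywhere with respect to $Q$.*

PROOF. Differentiating the log likelihood in the direction of the point mass at $x$ gives the inequality. The equality follows from $\int\Lambda\,dQ=n$. ∎

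For a half-line $B$ put $D(B)=Q(B)-P(B)$. Let $S(\lambda)$ be the set of subjects having a cut $B$ with $D(B)>\lambda$.

LEMMA 2.2. *Let $\lambda\ge0$, and define a probability measure by $P'(B)=\max\{P(B),Q(B)-\lambda\}$ on half-lines. Then $\prod_iP'(I_i)\ge\prod_iP(I_i)$.*

PROOF. Define another probability measure by $Q'(B)=\min\{Q(B),P(B)+\lambda\}$. For any interval $I$, the numbers $P'(I)$ and $Q'(I)$ lie between $P(I)$ and $Q(I)$, and their sum is $P(I)+Q(I)$. Hence $P'(I)Q'(I)\ge P(I)Q(I)$. Multiply over the observed cells and use $\prod Q'(I_i)\le\prod Q(I_i)$. ∎

The next lemma is what removes $n$ from the bounds.

LEMMA 2.3. *Given $M\ge1$ and $\delta>0$, there is a non-random family of sets of subjects with the following properties. It has at most $(M+1)^{1+1/\delta}$ members, each of size at most $M$, and their union has size at most $M(1+1/\delta)$. Whenever $|S(\lambda)|\le M$, some member contains $S(\lambda+\delta)$.*

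PROOF. Sort the half-lines into classes according to the integer part of $P(B)/\delta$. Let $S_B$ be the set of subjects having a cut $B'\supset B$ in the class of $B$. Within a class these sets are nested. Counting the empty set, at most $M+1$ of them have size at most $M$. Take as the family all unions, of size at most $M$, formed from one such set for each class.

If $D(B)>\lambda+\delta$, then $D(B')>\lambda$ for every $B'\supset B$ in the same class, so that $S_B\subset S(\lambda)$. In each class choose the largest $S_B$ with $D(B)>\lambda+\delta$, or the empty set if there is none. The union of the chosen sets lies between $S(\lambda+\delta)$ and $S(\lambda)$. ∎

**3. The consistency of the estimators.** No restriction is placed on the schedules in this section.

THEOREM 3.1. *Let $0<\epsilon,\eta<1$, and let*
$$N\ge C\,\epsilon^{-5}\log^2\frac2\epsilon\,\log\frac2{\epsilon\eta}.\tag{3.1}$$
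*For any $n$, any $F$ and any schedules, the probability is at least $1-\eta$ that $|\bar F(t)-F(t)|\le\epsilon$ at every $(N,\epsilon)$-covered point $t$.*

The proof associates with each subject a polygon inscribed in the graph of the error, and studies the total height of these polygons above a variable level. Two ideas are borrowed from the theory of elliptic equations: touching a graph by lines of variable slope, as in Aleksandrov's maximum principle ([6], Chapter 9), and iterating over levels, as in De Giorgi [3].

We begin with the only probabilistic estimate required. A *box* is a set of intervals $I$ obtained by confining each of $I^-$ and $I^+$ to an order interval of half-lines.

LEMMA 3.1. *Let $m\ge2$ and $L=\log(m/\eta)$, and fix a set of at most $m^3$ subjects. With probability at least $1-\eta/m$, the following holds for every box. The number of their observed cells in the box differs from its expectation $\mu$ by at most $C(\sqrt{L\mu}+L)$.*

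PROOF. By taking quantiles, divide the half-lines into at most $Cm^3$ order intervals, each of which either is a single half-line or contains an expected number at most 1 of the $I_i^-$. Do the same for the $I_i^+$. At most $Cm^{12}$ boxes can be built from these pieces. Bernstein's inequality and a union bound give the assertion for them. Any other box lies between two of them whose expected counts differ by at most 4. ∎

Now fix $Q$ and put $H=P+Q$. For $0<z<2$ let $x(z)$ be the least $x$ with $H(-\infty,x]\ge z$. On $[0,2]$ set
$$q(z)=\int_0^z\frac{dQ}{dH}(x(u))\,du,\qquad p(z)=z-q(z),\qquad e=q-p.$$
The map $x(\cdot)$ carries $dq$ to $Q$ and $dp$ to $P$. The function $e$ is 1-Lipschitz, vanishes at 0 and 2, and satisfies $e(H(B))=D(B)$.

We call $H(B)$ the *position* of a cut $B$, and $[H(I^-),H(I^+)]$ the *span* of a cell $I$. If $z$ is interior to the span, then $x(z)\in I$. Conversely, if $x(z)\in I$, then $z$ belongs to the span.

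Let $e_i$ be obtained from $e$ by substituting the chord over the span of every cell of subject $i$. Let $\hat e_i$ be obtained by doing so for the observed cell only. Both functions are 1-Lipschitz, and $e_i=e$ at the positions of the subject's cuts. With $\delta_u$ denoting the unit mass at $u$, define
$$\omega_z=\sum_i\delta_{e_i(z)}+n\,\delta_{e(z)}+\sum_i\frac{\delta_{\hat e_i(z)}-\delta_{e(z)}}{Q(I_i)}.$$
By Lemma 2.1 this is a non-negative measure, of total mass $2n$. Put
$$U(z,y)=\int(u-y)_+\,d\omega_z(u),\qquad g(z)=\int u\,d\omega_z(u),\qquad U^*(y)=\max_zU(z,y).$$
Both $U$ and $g$ are Lipschitz in $z$. The function $U$ is convex and non-increasing in $y$, and $U(0,y)=U(2,y)=0$ for $y\ge0$. Also
$$U(z,y)\ge\sum_i(e_i(z)-y)_+.\tag{3.2}$$

For a function $f$ of intervals, write
$$Z(f)=\sum_i\Big[f(I_i)-\int f(I_i(x))\,dP(x)\Big].$$
Here $f$ may depend on $Q$, which is held fixed in the integral. For a step function $\zeta$ on $[0,2]$, let $\bar\zeta(I)$ be its mean over the span of $I$, or its value there if the span is a point.

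LEMMA 3.2. (a) $\int\zeta g'\,dz=2Z(\bar\zeta)$.

(b) *On an interval where $e\le y$, the function $U(\cdot,y)$ is convex. On an interval where $e\ge y$, the function $U(\cdot,y)-g$ is convex.*

(c) *Let $J\subset(0,2)$ be an open interval of length at most $4h$ on which $|e-y|\le2h$, and let $z\in J$. On $J$, the function $U(\cdot,y)$ is the sum of a convex function and a function with Lipschitz constant $\omega_z[y-6h,y+6h]$.*

PROOF. (a) The slope of $e_i$ is $1-2P(I)/H(I)$ on the span of a cell with $H(I)>0$, and $1-2p'$ almost everywhere off such spans. Therefore
$$\int\zeta e_i'=\int\zeta-2\int\bar\zeta(I_i(x))\,dP(x).$$
Let $\chi_i$ be the indicator of the span of $I_i$. The rest of $g$, namely $ne+\sum(\hat e_i-e)/Q(I_i)$, has almost everywhere the derivative
$$\sum_i\chi_i\Big(\frac2{H(I_i)}-\frac1{Q(I_i)}\Big)+\big(n-\Lambda(x(z))\big)(2q'-1)=2\sum_i\frac{\chi_i}{H(I_i)}-n.$$
The equality holds because $(n-\Lambda(x(z)))q'(z)=0$ almost everywhere, by Lemma 2.1. Integrating against $\zeta$ and adding gives (a).

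(b) Where $e\le y$, the function $U$ is a positive combination of the functions $(e_i-y)_+$ and $(\hat e_i-y)_+$. Each of these is continuous, non-negative, and locally linear wherever it is positive. Each is therefore convex. Where $e\ge y$, apply the same argument to $U-g+2ny=\int(y-u)_+\,d\omega_z(u)$.

(c) Regard $\omega_z$ as placing non-negative weights on the chords above $z$ and on the graph of $e$. The chords whose spans contain $J$ contribute a convex function to $U$. The remaining weight has a constant total $w_0$ on $J$. Its contribution is Lipschitz, being a difference of Lipschitz functions. Its derivative is almost everywhere a weighted sum of slopes in $[-1,1]$, and so is at most $w_0$ in absolute value. This weight lies on $e$ or on chords with an end in $J$. At $z$ it therefore lies within $6h$ of $y$. ∎

LEMMA 3.3. *Let $0<\delta\le\frac12$, $m\ge2$, $L=\log(m/\eta)$, and suppose that*
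$$m\delta^4\ge C_0L\log^2(1/\delta),\tag{3.3}$$
*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\eta/m$, every $y_0\ge0$ with $U^*(y_0)\le2m$ satisfies $U^*(y_0+4\delta)<m$.*

PROOF. Apply Lemma 2.3 with $M=m^2$, and let $S^*$ be the union of the family. By (3.3), $|S^*|\le m^3$. We work on the event of Lemma 3.1 for $S^*$. Suppose that $U^*(y_0)\le2m$ and $U^*(y_0+4\delta)\ge m$.

*Choice of a level.* For $0\le s\le m/4$ put
$$\Phi_s(y)=\max_z\,[U(z,y)-sz].$$
On $[y_0,\infty)$ this function is convex and non-increasing, with values in $[0,2m]$. Its second derivative is thus a measure of mass at most $2m/\delta$ on $(y_0+\delta,\infty)$. Put $K=C_1m/\delta^2$, and call $s$ *good* for $y$ if
$$\Phi_s(y+r)+\Phi_s(y-r)-2\Phi_s(y)\le Kr^2\qquad(0<r\le\delta).$$

The Hardy–Littlewood inequality states that, for a finite measure $\nu$ on the line, the set where $\sup_r\nu[y-r,y+r]/r>K$ has length at most $C\nu(\mathbb R)/K$. So if $C_1\ge1$ is large enough, each $s$ is good for all $y\in[y_0+3\delta,y_0+4\delta]$ outside a set of length $\delta/8$. By Fubini's theorem, the $y$ in this interval for which the good $s$ have measure less than $m/8$ occupy length at most $\delta/4$.

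By Banach's indicatrix formula, the integral over $y$ of the number of solutions of $e(z)=y$ is the total variation of $e$, which is at most 2. The $y$ with more than $4/\delta$ solutions thus occupy length at most $\delta/2$.

We may therefore fix $y\in[y_0+3\delta,y_0+4\delta]$ such that $e(z)=y$ has at most $4/\delta$ solutions, called *crossings*, and the good $s$ have measure at least $m/8$.

*Two counting bounds.* For each good $s$ choose a maximizer $z(s)$ of $U(z,y)-sz$. The maximum is at least $m/2$, so $0<z(s)<2$. Moreover $z(s)$ is non-increasing in $s$. At $z=z(s)$, for $r\le\delta$,
$$\int(r-|u-y|)_+\,d\omega_z(u)=U(z,y+r)+U(z,y-r)-2U(z,y)\le Kr^2.$$
Consequently
$$\omega_{z(s)}[y-r,y+r]\le4Kr\qquad(0<r\le\delta/2).\tag{3.4}$$

Next consider a subinterval of $[0,2]$ of length at most $\delta$. A subject with a cut $B$ positioned in it, and with $D(B)>y-\delta$, contributes at least $\delta$ to $U(\cdot,y_0)$ at its midpoint, by (3.2). Hence
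$$\text{there are at most }2m/\delta\text{ such subjects.}\tag{3.5}$$
In particular $|S(y-\delta)|\le6m/\delta^2\le m^2$, and so $S(y)\subset S^*$.

*Division of the slopes.* Put $h=c_1\delta^3$, where $c_1\le1/12$ will be chosen below. For each crossing, form a class of the good $s$ with $z(s)$ within $h$ of it. For each interval into which the crossings divide $(0,2)$, form a class of the remaining good $s$ with $z(s)$ in that interval. There are at most $9/\delta$ classes. We shall show that any two members $s_1>s_2$ of a class satisfy
$$s_1-s_2\le C\big[Kh+(\sqrt{KL}+L/h)\log(1/h)\big].\tag{3.6}$$

Write $z_j=z(s_j)$, so that $z_1\le z_2$. Every left difference quotient of $U(\cdot,y)$ at $z_1$ is at least $s_1$. Every right difference quotient at $z_2$ is at most $s_2$.

For the class of a crossing, Lemma 3.2(c) and (3.4) now give $s_1-s_2\le48Kh$.

On an interval where $e<y$, the function $U(z,y)-sz$ is convex. If it has an interior maximum it is constant. The corresponding class thus has at most one member.

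There remains an interval $(\alpha,\beta)$ on which $e>y$. Put
$$d_j=\min\{\delta,\ \max(h,\,e(z_j)-y)\}\qquad(j=1,2).$$
The intervals $[z_1-d_1,z_1]$ and $[z_2,z_2+d_2]$ lie in $[\alpha,\beta]$. Let $\zeta_1,\zeta_2$ be the uniform densities on them. By parts (b) and (a) of Lemma 3.2,
$$s_1-s_2\le\int(\zeta_1-\zeta_2)\frac{\partial U}{\partial z}\le\int(\zeta_1-\zeta_2)g'=2Z(\bar\zeta_11_E)-2Z(\bar\zeta_21_E).\tag{3.7}$$
Here $E$ is the set of cells whose span has an end in $(\alpha,\beta)$. Cells outside $E$ contribute nothing, because the primitive of $\zeta_1-\zeta_2$ vanishes outside $(\alpha,\beta)$. The set $E$ is described by two disjoint boxes, and only subjects in $S^*$ have cells in it.

*Estimation of (3.7).* Fix $j$, write $d=d_j$, and let $[a,b]$ be the support of $\zeta_j$. For every $r\ge d$,
$$\text{at most }CKr\text{ subjects have a cut positioned in }(\alpha,\beta)\cap[z_j-r,z_j+r].\tag{3.8}$$
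For $r>\delta/6$ this follows from (3.5). For $r\le\delta/6$ we have $e(z_j)-y\le d\le r$. Each of these subjects then has $|e_i(z_j)-y|\le3r$, and (3.4) applies.

Let $f=d\,\bar\zeta_j$. For a cell with span $[u,v]$, this is the fraction of the span lying in $[a,b]$. It vanishes except in the following four regions.

1. $a\le u\le v\le b$. Here $f=1$.
2. $u<a\le v\le b$. Here $f=\tau/(\sigma+\tau)$, where $\sigma=a-u$ and $\tau=v-a\le d$.
3. $a\le u\le b<v$. This is the mirror image of region 2.
4. $u<a$ and $v>b$. Here $f=d/(d+\sigma+\tau)$, where $\sigma=a-u$ and $\tau=v-b$.

A rectangle in the variables $(u,v)$ defines a box, whatever $Q$ may be. In regions 2 and 3, set aside the corner $\max(\sigma,\tau)\le h$. Divide the rest into shells $r/2<\max(\sigma,\tau)\le r$, with $r=2h,4h,\dots$. In region 4 use the square $\max(\sigma,\tau)\le d$ and the shells with $r=2d,4d,\dots$. Assign $r=d$ to that square and to region 1. Each shell consists of at most two rectangles, so there are at most $C\log(1/h)$ rectangles altogether.

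Consider one of them, and put $\rho=\max(r,d)$. Write $f$ as its value at a vertex, plus integrals of its first derivatives along two edges, plus the integral of its mixed derivative. This represents $f$ as a signed mixture of indicators of subrectangles, of total weight at most $Cd/\rho$. Indeed, in region 2 the sides are at most $r$ and $\min(r,d)$, while
$$|f|+r|f_\sigma|\le C\min(r,d)/r,\qquad |f_\tau|+r|f_{\sigma\tau}|\le C/r.$$
In region 4 the sides are at most $\rho$, and the derivatives of order $l=0,1,2$ are at most $Cd/\rho^{l+1}$.

By (3.8), at most $CK\rho$ subjects have cells of $E$ in the rectangle. For each subject these cells have total probability at most $C\rho$, since their spans lie in an interval of that length. The expected count is therefore at most $CK\rho^2$. By Lemma 3.1, the rectangle contributes at most $C(d\sqrt{KL}+L)$ to $|Z(f1_E)|$.

In each of the two corners set aside, the same reasoning bounds the expected count by $CKdh$. Since $0\le f\le1$, the contribution of a corner is at most the sum of the observed and expected counts, hence at most $C(Kdh+L)$. Adding the contributions and dividing by $d\ge h$ proves (3.6).

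*Conclusion.* The classes cover a set of measure at least $m/8$. By (3.6),
$$\frac m8\le Cc_1m+C\Big(\frac{\sqrt{mL}}{\delta^2}+\frac L{c_1\delta^4}\Big)\log\frac1{c_1\delta^3},$$
where $C$ does not depend on $c_1$. Choose $c_1$ so that the first term is at most $m/16$. If $C_0$ is large, (3.3) makes the second term less than $m/16$. This contradiction proves the lemma. ∎

PROOF OF THEOREM 3.1. For $j=0,1,\dots$ put
$$m_j=2^jC_2\,\epsilon^{-4}\log^2\frac2\epsilon\,\log\frac2{\epsilon\eta},\qquad\delta_j=2^{-j/5}\epsilon/300.$$
If $C_2$ is large, every pair $(m_j,\delta_j)$ satisfies (3.3), and $\sum\eta/m_j\le\eta/2$. So with probability at least $1-\eta/2$ the conclusion of Lemma 3.3 holds for all $j$. Start from any $j$ with $U^*(0)\le2m_j$, and apply the lemma for $j,j-1,\dots,0$. Since $4\sum\delta_j<\epsilon/8$, we obtain
$$\sum_i(e_i(z)-\epsilon/8)_+\le U^*(\epsilon/8)<m_0\qquad(0\le z\le2).\tag{3.9}$$

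Suppose that a half-line $B_0$, at position $z_0$, has $D(B_0)>\epsilon$. Suppose also that $N$ subjects have cuts $B_i\supset B_0$ with $P(B_i)\le P(B_0)+\epsilon/2$. Their positions $z_i$ satisfy $e(z_i)>\epsilon/2$. Since $e(z)=z-2p(z)$, they also satisfy $0\le z_i-z_0<e(z_i)$.

For $r=\epsilon/2,\epsilon,2\epsilon,\dots$, let $N_r$ be the number of these subjects with $r<e(z_i)\le2r$. For each of them, $e_i-\epsilon/8\ge r/4$ on a subinterval of $[z_0-r,z_0+3r]$ of length $r$. Integration of (3.9) gives $N_r\le16m_0/r$. Hence $N\le64m_0/\epsilon$, which contradicts (3.1) if the constant there is large.

Thus $\bar F-F\le\epsilon$ at every covered point. The argument applies to open and closed half-lines alike, so reflection of the line gives the opposite inequality. ∎

COROLLARY 3.1. *Let an infinite sequence of schedules be given, let $F$ be continuous, and let $\bar F_n$ be computed from the first $n$ subjects. Then either $\sup_t|\bar F_n(t)-F(t)|\to0$ in probability, or there is a distribution function $F'\ne F$ such that the laws of the entire sequence of observations under $F$ and $F'$ are mutually absolutely continuous. In the latter case no estimator is consistent at both.*

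PROOF. Suppose some interval of positive probability is contained in a single cell for all but finitely many subjects. Reweight $P$ inside it by a non-constant density bounded away from 0 and infinity, preserving its total mass. This changes the laws of only finitely many observations, and changes them to equivalent laws.

Otherwise, divide the line into finitely many intervals of equal probability at most $\epsilon/4$. Given $N$, for large $n$ each interval is split by at least $N$ schedules. Every point is then $(N,\epsilon)$-covered, the cuts $\emptyset$ and $\mathbb R$ serving at the two ends. Theorem 3.1 applies. ∎

**4. Schedules with a limited number of inspections.** Suppose now that each subject has at most $k$ inspections, where $k\ge1$ need not be an integer. For non-negative functions $V,V'$ of cells, put
$$h_i^2(V,V')=\sum_I\big(\sqrt{V(I)}-\sqrt{V'(I)}\big)^2,$$
the sum being over the cells of subject $i$. For probability measures, $h_i(V,V')\ge|V(B)-V'(B)|$ at each of the subject's cuts $B$.

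The following lemma is an instance of the bracketing method for likelihoods [13], [15].

LEMMA 4.1. *Fix a set $S$ of at most $M$ subjects, where $M\ge1$, and let $m=\lceil\sqrt{kM}\rceil$ and $x>0$. With probability at least $1-e^{-x}$, every probability measure $P'$ with $\prod_SP'(I_i)\ge\prod_SP(I_i)$ satisfies $\sum_Sh_i^2(P',P)\le14m+4x$.*

PROOF. List the inspections of these subjects in increasing order, with repetitions. Divide the list into at most $m$ consecutive blocks of at most $m$ entries. Let $r_b$ be the integer part of $mP'(B)$ at the last entry $B$ of block $b$, and put $r_0=0$. There are at most $4^m$ possible sequences $(r_b)$.

In block $b$ we have $r_{b-1}/m\le P'(B)\le(r_b+1)/m$. The differences between these bounds add up to at most $2m$ over the list. For each cell of each subject, let $V(I)$ be the upper bound at $I^+$ minus the lower bound at $I^-$, using the exact values at $\emptyset$ and $\mathbb R$. Then $V\ge P'$. For subject $i$ we have $\sum_IV(I)=1+v_i$, where $\sum_Sv_i\le2m$. In particular $\sum_Sh_i^2(V,P')\le2m$.

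For a fixed sequence $(r_b)$,
$$E\sqrt{V(I_i)/P(I_i)}=1+\tfrac12\big[v_i-h_i^2(V,P)\big].$$
Markov's inequality gives
$$\Pr\Big\{\prod_SV(I_i)\ge\prod_SP(I_i)\Big\}\le\exp\Big(m-\tfrac12\sum_Sh_i^2(V,P)\Big).$$
Outside an event of probability $e^{-x}$, every $V$ satisfying the inequality in braces therefore has $\sum_Sh_i^2(V,P)\le5m+2x$. The triangle inequality completes the proof. ∎

Let $\Delta_i$ be the largest value of $|D(B)|$ over the cuts of subject $i$.

THEOREM 4.1. *Suppose that no subject has more than $k$ inspections. If $0<\epsilon<1$ and $N\ge Ck\epsilon^{-4}$, then, whatever $n$ and $F$ may be,*
$$\Pr\{\Delta_i>\epsilon\text{ for at least }N\text{ subjects}\}\le Ce^{-cN\epsilon^2}.\tag{4.1}$$
*The same bound holds for the probability that $|\bar F(t)-F(t)|>\epsilon$ at some $(N,\epsilon)$-covered point.*

PROOF. Let $M\ge1$ and $\delta=A(k/M)^{1/4}$, where $A\ge1$ is a constant. Apply Lemma 4.1 to every member of the family in Lemma 2.3, with
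$$x=(1+1/\delta)\log(M+1)+\sqrt{kM}\le C\sqrt{kM}.$$
The total probability of failure is at most $e^{-\sqrt{kM}}$.

Suppose there is no failure, that $\lambda\ge0$, and that $|S(\lambda)|\le M$. Take a member $S\supset S(\lambda+\delta)$, and form $P'$ as in Lemma 2.2 at the level $\lambda+\delta$. For subjects outside $S$ we have $P'(I_i)=P(I_i)$, and these numbers are almost surely positive. Hence $P'$ satisfies the hypothesis of Lemma 4.1. Each subject in $S(\lambda+2\delta)$ has $h_i(P',P)>\delta$. It follows that
$$|S(\lambda+2\delta)|\le C\sqrt{kM}/\delta^2<M/2,$$
provided $A$ is large.

Use this step with $M=2^jN$, beginning with a $j$ for which $2^jN\ge n$ and ending with $j=1$. The increments $2\delta$ form a geometric series. Thus
$$|S(C(k/N)^{1/4})|<N$$
except with probability $Ce^{-\sqrt{kN}}$. Since $k$ is only an upper bound, we may increase it to $cN\epsilon^4$. Together with reflection, this gives (4.1).

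An error greater than $\epsilon$ at a covered point forces $\Delta_i>\epsilon/2$ for at least $N$ subjects. The last assertion follows after a change of constants. ∎

Summing (4.1) over $N$, and then integrating over $\epsilon$, we obtain two bounds for use below:
$$E\sum_i1\{\Delta_i>\epsilon\}\le Ck\epsilon^{-4},\qquad E\sum_i\Delta_i1\{\Delta_i>\epsilon\}\le Ck\epsilon^{-3}.\tag{4.2}$$
They remain valid with the supremum over maximizers inside the expectations.

**5. The number of subjects required.** The example below depends on a small bias. When two short cells overlap, the likelihood tends to give their union too much mass. The schedules are arranged so that many such biases are transmitted, with the same sign, to one distant point.

THEOREM 5.1. *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $k\ge2$ and $0<\epsilon\le\epsilon_0$, let $F$ be uniform on $(0,1)$, and let $t_0=3/4$. There are $n$ schedules, each with at most $k$ inspections, such that*
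$$N\ge\max\big\{n/3,\ c\min(k,1/\epsilon)\,\epsilon^{-4}\big\}$$
*subjects are inspected at $t_0$, and yet $\bar F(t_0)>F(t_0)+\epsilon$ with probability at least $0.9$.*

PROOF. *Constants.* Let $Y_1,Y_2$ be independent Poisson variables with mean $\mu$. As $\mu\to\infty$, the variables $\sqrt{Y_i}-\sqrt\mu$ have bounded second moments and converge in law to independent normal variables of mean 0 and variance $1/4$. We may therefore fix $\mu\ge1$ and $0<\theta<1/10$ so that
$$E\sqrt{\max(Y_1,Y_2)}>\sqrt{\mu(1+8\theta)}.\tag{5.1}$$

We shall choose, in this order, a small constant $\gamma$, a large constant $G\ge16$, and a large integer $A\ge2$. A parameter $w$ then tends to zero, and all limits are uniform in $k$. Put
$$\kappa=\min\Big\{\Big\lfloor\frac k2\Big\rfloor,\Big\lfloor\frac1{4Gw}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac1{4Gw\kappa}\Big\rfloor,\qquad m=\Big\lceil\frac{\gamma\kappa}w\Big\rceil,$$
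$$\ell=\frac w{(m+1)(1+\theta)},\qquad R=\lceil\mu/\ell\rceil,\qquad W=AmR,\qquad N=TW.$$
Then $m\to\infty$ and $R\ell\to\mu$. For small $w$,
$$mw\le2\gamma\kappa,\qquad R\ge\frac mw,\qquad T\kappa R\ge\frac{\gamma\kappa}{8Gw^3},\qquad N\ge\frac{A\gamma^2\kappa}{8Gw^4}.\tag{5.2}$$

*The schedules.* Put $a_j=\frac14+(j-1)Gw$ and $b_j=a_j+w$. The intervals $(a_j,b_j]$, $1\le j\le T\kappa$, are called *zones*; they lie in $[\frac14,\frac12]$. Divide each zone into $m+1$ equal intervals, open on the left, and call the first $m$ of them *periods*. A period contains two overlapping *short intervals* of length $\ell$, one at each end.

Collect the zones into $T$ *chains* of $\kappa$ consecutive zones. Within a chain, number the zones $1,\dots,\kappa$. Assign to each chain the following subjects:

- $W$ *anchors*, inspected at $a_1,\dots,a_{\kappa+1}$;
- $W$ *links*, inspected at $b_1,\dots,b_\kappa$ and at $t_0$;
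- for each $r=1,\dots,m$, two *groups* of $R$ subjects. The first group is inspected at both ends of the left short interval of period $r$, in every zone of the chain. The second is inspected likewise at the right short intervals.

No subject has more than $2\kappa\le k$ inspections. There are $N$ links, and $n\le3N$.

The *load* of a cell, for a set of subjects sharing a schedule, is the number of them observed in it divided by its $Q$-mass, with $0/0=0$. Thus $\Lambda(x)$ is the sum of the loads of the cells containing $x$.

Within a chain, let $y_0,\dots,y_\kappa$ be the loads of the successive link cells to the left of $t_0$. Let $s$ be the number of its links with $X_i\le t_0$. Summation by parts gives
$$\Gamma:=\bar F(t_0)\,y_\kappa-s=\sum_{j=1}^\kappa(y_j-y_{j-1})\bar F(b_j).\tag{5.3}$$
We shall bound the sum of $\Gamma$ over the chains from below.

*Classification of the chains.* Let $\Delta$ be the largest $\Delta_i$ among a chain's anchors and links. Call the chain *blocked* if $\Delta>Gw/4$.

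If it is not blocked, every interval $(b_j,a_{j+1}]$ has positive $Q$-mass, and so contains a point $x_j'$ with $\Lambda(x_j')=n$. Only the links of this chain separate $b_j$ from $x_j'$. Hence
$$y_j-y_{j-1}=\Lambda(x_j')-\Lambda(b_j)\ge0,\qquad\text{and so }\ \Gamma\ge0.\tag{5.4}$$

In period $r$ of zone $j$, count the observations of each of the two groups in its own short interval. Let $Y_{jr}$ be the larger count. Call the chain *regular* if $\Delta\le\theta w$ and
$$\sum_{j,r}\sqrt{Y_{jr}}\ge\kappa m\sqrt{\mu(1+8\theta)}.\tag{5.5}$$
The sums $\sum_j\sqrt{Y_{jr}}$ are independent for different $r$, and their variances are $O(\kappa^2)$. By (5.1), Poisson convergence and Chebyshev's inequality, the probability of (5.5) tends to 1.

Each chain with $\Delta>\theta w$ has $W$ subjects with $\Delta_i>\theta w$. By (4.2), applied with $2\kappa$ in place of $k$, and by (5.2), the expected proportion of such chains is at most $CG/(A\gamma^2\theta^4)$. So for large $A$ and small $w$, at least half the chains are regular with probability at least $0.98$.

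*Regular chains.* In period $r$ of zone $j$, choose a point $x_{jr}$ which belongs to a short interval with count $Y_{jr}$ and not to the other short interval. For a group $g$, let $u_{g0},\dots,u_{g\kappa}$ be the loads of its remaining cells, from left to right. We call these its *long* cells.

For fixed $r$, Lemma 2.1 gives
$$\sum_{j=1}^\kappa[\Lambda(x_{jr})-\Lambda(x_j')]\le0.$$
The contributions to this sum are as follows.

- The links give $-\sum_j(y_j-y_{j-1})$.
- The anchors, the groups of earlier periods, and the subjects of other chains give zero.
- A group of a later period gives $\sum_j(u_{g,j-1}-u_{gj})=u_{g0}-u_{g\kappa}$.
- In zone $j$, the selected group of period $r$ gives at least $Y_{jr}/Q_{jr}-u_{gj}$, where $Q_{jr}$ is the $Q$-mass of the period. The other group of period $r$ gives either zero or the difference of two consecutive loads of its long cells.

Averaging over $r$, we obtain
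$$\sum_j(y_j-y_{j-1})\ge\frac1m\sum_{j,r}\frac{Y_{jr}}{Q_{jr}}-\kappa R-\mathcal E,\tag{5.6}$$
where
$$\mathcal E=\frac2m\sum_g\sum_{j=0}^\kappa|u_{gj}-R|+\sum_g\big(|u_{g0}-R|+|u_{g\kappa}-R|\big).$$

In a regular chain $\sum Q_{jr}\le\kappa(1+2\theta)w$. By (5.5) and the Cauchy–Schwarz inequality, for small $w$,
$$\frac1m\sum_{j,r}\frac{Y_{jr}}{Q_{jr}}\ge\frac{\kappa m\mu(1+8\theta)}{(1+2\theta)w}\ge(1+3\theta)\kappa R.$$

Also $|\bar F-F|\le2w$ throughout the zones of a regular chain. Every long cell $I$ has $P(I)\ge Gw/2\ge8w$. If $\xi$ is the absolute deviation of its count from $RP(I)$, its load therefore differs from $R$ by at most
$$2(4Rw+\xi)/P(I),\qquad\text{where }E\xi\le\sqrt{RP(I)}.$$
The first and last long cells have $P(I)\ge1/4$. By (5.2), $\mathcal E$ is thus bounded on regular chains by a non-negative function of the counts whose expectation is at most
$$C\kappa R\Big(\frac1G+\frac1{\sqrt{RGw}}\Big)+Cm(Rw+\sqrt R)\le C\kappa R\Big(\frac1G+\sqrt\gamma+o(1)\Big).$$

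Choose $\gamma$ small and $G$ large. With probability at least $0.99$, the sum of $\mathcal E$ over the regular chains is then at most $\theta T\kappa R$. In these chains $\bar F(b_j)\ge1/5$. If at least half the chains are regular, (5.3), (5.4) and (5.6) give
$$\sum_{\text{regular}}\Gamma\ge\theta T\kappa R/10.\tag{5.7}$$

*Blocked chains.* Let $\xi'$ be the sum of the absolute deviations from their expectations of $s$ and of the link count in $(b_\kappa,t_0]$. Then $E\xi'\le\sqrt W$. Since $P(b_\kappa,t_0]\ge1/4$, we have $y_\kappa\ge W(1-8\Delta)-4\xi'$. Together with $\bar F(t_0)\ge\frac34-\Delta$, this yields
$$\Gamma\ge-9W\Delta-5\xi'.$$
By (4.2), the sum of $9W\Delta+5\xi'$ over the blocked chains has expectation at most $C\kappa(Gw)^{-3}+5T\sqrt W$. By (5.2), the ratio of this bound to $T\kappa R$ is at most $C/(\gamma G^2)+5\sqrt{Aw}$. So for large $G$ and small $w$, with probability at least $0.99$,
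$$\sum_{\text{blocked}}\Gamma\ge-\theta T\kappa R/20.\tag{5.8}$$

*The estimate at $t_0$.* Suppose all the preceding events occur. Let $S$ be the total number of links with $X_i\le t_0$. Since some chain is regular, $1-\bar F(t_0)\ge1/5$. There is therefore an $x>t_0$ with $\Lambda(x)=n\ge\Lambda(t_0)$. Only the links separate these two points, so
$$\sum_{\text{chains}}y_\kappa\le\frac{N-S}{1-\bar F(t_0)}.$$
By (5.3), (5.4), (5.7) and (5.8),
$$\frac{N\bar F(t_0)-S}{1-\bar F(t_0)}\ge\sum_{\text{chains}}\Gamma\ge\frac{\theta T\kappa R}{20}.$$
Hence
$$\bar F(t_0)-\frac SN\ge\frac{\theta\kappa}{100Am}\ge\frac{\theta w}{200A\gamma}.$$

The ratio $S/N$ has mean $F(t_0)$ and, by (5.2), standard deviation $O(w^2)$. For small $w$ it follows that $\bar F(t_0)-F(t_0)>\theta w/(400A\gamma)$ with probability at least $0.9$. Take $w=400A\gamma\epsilon/\theta$. The lower bound on $N$ follows from (5.2). ∎

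Let $N(k,\epsilon)$ be the least $N$ which guarantees $\Pr\{|\bar F(t)-F(t)|>\epsilon\}\le\frac12$ at each $(N,\epsilon)$-covered point, for all $n$, all $F$, and all schedules with at most $k$ inspections. Let $k=\infty$ stand for arbitrary schedules. The theorem of [1] gives $N(1,\epsilon)\le C\epsilon^{-2}$. Theorems 3.1, 4.1 and 5.1 give the following.

COROLLARY 5.1. *For $0<\epsilon\le\epsilon_0$,*
$$c\,k\epsilon^{-4}\le N(k,\epsilon)\le C\,k\epsilon^{-4}\qquad(2\le k\le1/\epsilon),$$
$$c\,\epsilon^{-5}\le N(k,\epsilon)\le C\,\epsilon^{-5}\log^3(2/\epsilon)\qquad(1/\epsilon\le k\le\infty).$$

Whether the logarithmic factor in the last bound can be removed is not settled here.
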